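# Sharp Hamming radii for local minimizers of the two-phase convolution thresholding energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study segmentations that minimize the two-phase convolution thresholding energy among all competitors that relabel at most $m$ pixels. The dimension is $d\ge2$, the pixel size $h$ and the kernel parameter $\tau$ satisfy $h\ll\sqrt\tau\ll1$, and the labels outside the domain are fixed. We show that the limits of such local minimizers solve the Euler–Lagrange equation in the viscosity sense, for all data, if and only if $h/\tau\to0$ or $m\tau^{(d-1)/2}\to\infty$. At the critical scalings we find the largest possible violation of the equation in each normal direction, with the exact constant. Assuming convergence of the perimeters and $C^2$ convergence of the fidelity term, we also show that the limits are stable, for all data, if and only if $mh^{d-1}\sqrt\tau\to\infty$. An application gives spurious local minimizers of the Chan–Vese model.

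## 1. Introduction

Many problems in image segmentation, shape optimization and surface reconstruction ask for a set that minimizes its perimeter plus a fidelity term. Threshold dynamics [14] represents the set by its characteristic function and alternates convolution with thresholding. Its variational interpretation by Esedoglu and Otto [6] led to the iterative convolution thresholding method (ICTM) [17, 18]. For two phases and fixed state variables, the underlying problem is to minimize
$$\mathcal E(E)=\operatorname{Per}(E;\Omega)+\int_{E\cap\Omega}f\,dx. \tag{1.1}$$
A smooth local minimizer of (1.1) is stationary, that is, its mean curvature satisfies $H+f=0$. It is also stable, that is, its second variation is nonnegative.

Wang, Zeng and Zhang [19] studied the convergence of several versions of the ICTM to local minimizers of the discretized problem. Their framework offers three modules for updating the labels: global minimization, minimization within a ball of radius $r$, and thresholding. The radius is a free parameter and the grid is fixed. This leaves open how large $r$ must be before a discrete local minimizer resembles a local minimizer of (1.1).

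It is well known that a grid can pin an interface. Misiats and Yip [15] identified $h\sim\tau$ as the scale of pinning for planar threshold dynamics, and van Gennip, Guillen, Osting and Bertozzi [8] gave pinning criteria on graphs. Levy [11] computed the pinning field of a straight, axis-parallel front under single flips with a Gaussian kernel. Related effects occur in discrete minimizing movements [2] and in the lattice free boundary problem of Feldman and Smart [7], where facets form in rational directions. To our knowledge, the dependence on the number of simultaneous flips has not been determined.

We determine it here for two phases, with fixed exterior labels and $h\ll\sqrt\tau\ll1$. A ball of radius $r$ allows $m=\lfloor r^2/2\rfloor$ flips, and there are two thresholds.

1. If $h/\tau$ stays away from zero, the threshold for stationarity is $m\sim\tau^{-(d-1)/2}$. It does not depend on $h$. At the critical scalings, limits satisfy $|H+f|\le\Lambda$ in the viscosity sense, where $\Lambda$ is an explicit function of the normal. It vanishes in irrational directions and is optimal in every rational direction.
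2. The threshold for stability is $m\sim h^{1-d}\tau^{-1/2}$, however fine the grid is. The positive half of this statement assumes convergence of the perimeters and $C^2$ convergence of the fidelity term.

The first threshold reflects the nucleation of a new layer on a crystal facet, as in Burton, Cabrera and Frank [3]. The examples use nonlocal calibrations [4, 16] and the subadditivity argument of [6]. The viscosity framework follows [1], and the stability proof uses ideas of Laux and Otto [9] and Le [10]. The main new step extends an inequality for $m$ flips to layers of arbitrary size, and loses exactly $\Lambda$ in doing so.

Section 2 sets up the framework, and Section 3 proves the two thresholds. Section 4 treats the Chan–Vese model, and Section 5 contains concluding remarks.

## 2. Algorithmic framework

Let $\Omega\subset\mathbb R^d$ be bounded and open, with $d\ge2$, and let $\mathbb L=h\mathbb Z^d$. We write $G_\tau$, $G'_\tau$ and $g_\tau$ for the heat kernel $(4\pi\tau)^{-n/2}e^{-|x|^2/4\tau}$ in dimensions $n=d$, $d-1$ and $1$. Set
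$$k(x)=\sqrt{\pi/\tau}\,h^dG_\tau(x),\qquad K(A,B)=\sum_{x\in A\cap\mathbb L}\ \sum_{y\in B\cap\mathbb L}k(x-y).$$
For a point $x\in\mathbb R^d$, put $K(x,B)=\sum_{y\in B\cap\mathbb L}k(x-y)$. Complements of pixel sets are taken in $\mathbb L$. The energy of $U\subset\mathbb L$ is
$$\mathcal E_h(U)=h^d\sum_{\substack{x\in U,\ y\notin U\\ \{x,y\}\cap\Omega\ne\emptyset}}k(x-y)+h^d\sum_{x\in U\cap\Omega}f_h(x). \tag{2.1}$$
We call $U$ **$m$-minimal** if $\mathcal E_h(U)\le\mathcal E_h(V)$ whenever $U\triangle V\subset\Omega$ and $\#(U\triangle V)\le m$. In that case $U^c$ is $m$-minimal for $-f_h$.

The fixed labels outside $\Omega$ contribute a linear term, so (2.1) is an instance of the problem in [19]. For $u=(1_U;1-1_U)$ the Euclidean distance satisfies $\|u-u'\|^2=2\#(U\triangle U')$. Hence $m$-minimality with $m=\lfloor r^2/2\rfloor$ is the stopping test of [19, Algorithm 2].

For a finite set $A\subset W\subset\mathbb L$, define
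$$D(W,A)=K(A,W^c)-K(A,W\setminus A).$$
The following identities are immediate:
$$\mathcal E_h(W)-\mathcal E_h(W\setminus A)=h^d\Big(D(W,A)+\sum_Af_h\Big)\quad\text{if }A\subset\Omega, \tag{2.2}$$
$$D(W,A)=D(W',A)+2K(A,W'\setminus W)\quad\text{if }W\subset W', \tag{2.3}$$
$$D(W,A\cup A')=D(W,A')+D(W\setminus A',A)\quad\text{if }A\cap A'=\emptyset. \tag{2.4}$$

A thresholding step labels $x\in\Omega$ according to the sign of
$$Y(x)=K(x,U^c)-K(x,U)+f_h(x). \tag{2.5}$$
If $U$ is $m$-minimal with $m\ge1$, single flips give $Y\le-k(0)$ on $U\cap\Omega$ and $Y\ge k(0)$ on $U^c\cap\Omega$. All our examples are therefore also strict fixed points of thresholding.

**Lemma 1.** *Let $W_1,\dots,W_n\subset W$ and let $A\subset\bigcup_iW_i$ be finite. If $D(W_i,A')\le c\,\#A'$ for all $i$ and all $A'\subset A\cap W_i$, then $D(W,A)\le c\,\#A$.*

*Proof.* Let $A_i=(A\cap W_i)\setminus\bigcup_{j<i}W_j$, and remove $A_n,\dots,A_1$ from $W$ in this order. Just before $A_i$ is removed, the current set contains $W_i$. By (2.3), that step contributes at most $D(W_i,A_i)$ to the sum given by (2.4). ∎

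We work along sequences of parameters under the following standing assumption. The three limits always exist along a subsequence.

**Assumption 1.** We have $m\ge1$, $\tau\to0$ and $\ell:=h/\sqrt\tau\to0$. The limits
$$\alpha=\lim h/\tau,\qquad\beta=\lim m\tau^{(d-1)/2},\qquad\gamma=\lim mh^{d-1}\sqrt\tau=\lim mh^d/\ell$$
exist in $[0,\infty]$.

We next define the pinning strength. Let $B_1$ be the unit ball of $\mathbb R^{d-1}$, let $\omega$ be its volume, and put $\chi(s)=|B_1\setminus(B_1+se_1)|/\omega$ for $s\ge0$. The function $\chi$ is Lipschitz, concave and nondecreasing, with $\chi(0)=0$ and $\chi=1$ on $[2,\infty)$. For a ball $B\subset\mathbb R^{d-1}$ of volume $s$, set
$$\Theta(s)=\frac1s\int_B\int_{B^c}G_1'(x-y)\,dy\,dx=\int G_1'(\xi)\,\chi\big(|\xi|(\omega/s)^{1/(d-1)}\big)\,d\xi.$$
Then $\Theta$ is nonincreasing, $\Theta(0):=\Theta(0+)=1$, and $\Theta(s)\sim\frac{d-1}{\sqrt\pi}(\omega/s)^{1/(d-1)}$ as $s\to\infty$.

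For $a>0$, define $\rho$ by $\omega\rho^{d-1}=mh^{d-1}/a$, and put
$$\Lambda_h(a)=\frac{ah}{2\tau}\,\Theta\Big(\frac{m\ell^{d-1}}a\Big)=\frac a2\int G'_1(\xi)\,\psi_h(|\xi|)\,d\xi,\qquad\psi_h(s)=\frac h\tau\,\chi\Big(\frac{\sqrt\tau\,s}\rho\Big). \tag{2.6}$$
Its limit is
$$\Lambda(a)=\begin{cases}0,&\alpha=0\text{ or }\beta=\infty,\\[2pt] \dfrac{a\alpha}2\,\Theta(\beta\alpha^{d-1}/a),&0<\alpha<\infty,\ \beta<\infty,\\[6pt] \dfrac{d-1}{2\sqrt\pi}\,(\omega a^d/\beta)^{1/(d-1)},&\alpha=\infty,\ 0<\beta<\infty,\\[6pt] \infty,&\alpha=\infty,\ \beta=0.\end{cases} \tag{2.7}$$
Note that $\ell/\rho\to(a\omega/\beta)^{1/(d-1)}$. Hence, unless $(\alpha,\beta)=(\infty,0)$, we have $\psi_h(s)\le C(1+s)$, and $\psi_h$ converges locally uniformly on $(0,\infty)$. In these cases $\Lambda(a)\to0$ as $a\to0$, and we set $\Lambda(0)=0$.

A unit vector $\nu$ is *rational* if $\nu=q/|q|$ for a primitive $q\in\mathbb Z^d$. We put $a(\nu)=1/|q|$ in that case, and $a(\nu)=0$ otherwise.

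## 3. Convergence results

For each threshold we first construct the example and then prove the matching convergence theorem. Constants $c,C>0$ are independent of $h$, $\tau$ and $m$ along the given sequence.

### 3.1. Analysis for the stationarity threshold

#### 3.1.1. Pinning of flat interfaces

Let $\nu=q/|q|$ be rational, let $a=a(\nu)$, and let $\Pi=\{x\in\mathbb L:x\cdot\nu\le s_0\}$ for some $s_0\in\mathbb R$. The layers $\mathbb L_j=\{x\in\mathbb L:q\cdot x=jh\}$ are translates of a lattice in $\nu^\perp$ of covolume $h^{d-1}/a$.

**Lemma 2.** *Let $A\subset\Pi^c$ be finite, let $V=\Pi\cup A$, and let $N(y)=\#\{x\in A:x-y\notin V\}$ for $y\in\mathbb L$. Then*
$$D(V,A)=\sum_{q\cdot y=0}k(y)N(y)+2\sum_{q\cdot y>0}k(y)N(y). \tag{3.1}$$
*If $A$ has at most $n$ pixels in each layer, then, with $C=C(q)$,*
$$D(V,A)\ge(1-C\ell)\,\frac{ah}{2\tau}\,\Theta\Big(\frac{n\ell^{d-1}}a\Big)\,\#A. \tag{3.2}$$

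*Proof.* By symmetry, $\sum_{x'\in\mathbb L}k(x-x')\operatorname{sign}(q\cdot(x-x'))=0$ for each $x\in\mathbb L$. Sum this over $x\in A$. The terms with $x'\in A$ cancel, and those with $x'\in\Pi$ give $K(A,\Pi)$. Therefore
$$K(A,V^c)-K(A,\Pi)=\sum_{x\in A,\ x'\notin V}k(x-x')\big(1+\operatorname{sign}(q\cdot(x-x'))\big),$$
which is (3.1).

The first sum in (3.1) equals $\sum_jK(A_j,\mathbb L_j\setminus A_j)$, where $A_j=A\cap\mathbb L_j$. For $y\perp\nu$ we have $k(y)=\frac{h^d}{2\tau}G'_\tau(y)$. Put $\tau'=\tau/(1+\ell)$. The inequality $|y|^2\le(1+\ell)|y+e|^2+(1+1/\ell)|e|^2$ gives
$$G'_\tau(y)\ge(1-C\ell)\,G'_{\tau'}(y+e)\qquad\text{for }|e|\le Ch.$$
Let $\hat A_j$ be the union of the fundamental cells of $\mathbb L_j$ attached to the points of $A_j$. Integrating within the hyperplane of $\mathbb L_j$, we obtain
$$K(A_j,\mathbb L_j\setminus A_j)\ge(1-C\ell)\,\frac{ah}{2\tau}\,\frac{\#A_j}{|\hat A_j|}\int_{\hat A_j}\int_{\hat A_j^c}G'_{\tau'}(x-y)\,dy\,dx.$$
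By the Riesz rearrangement inequality [12, Theorem 3.7], a ball minimizes the double integral among sets of given volume. Since $|\hat A_j|\le nh^{d-1}/a$, the integral divided by $|\hat A_j|$ is at least $\Theta\big(nh^{d-1}/(a\tau'^{(d-1)/2})\big)$. By concavity of $\chi$, this is at least $(1+\ell)^{-1/2}\Theta(n\ell^{d-1}/a)$. Summing over $j$ gives (3.2). ∎

**Theorem 1.** *Suppose Assumption 1 holds, $\nu$ is rational, and $\limsup\|f_h\|_\infty<\Lambda(a(\nu))$. Then $\Pi$ is $m$-minimal for all small $h$.*

*Proof.* Let $V$ be a competitor, and put $A^+=V\setminus\Pi$ and $A^-=\Pi\setminus V$. We pass from $\Pi$ to $V$ by removing $A^-$ and then adding $A^+$. By (2.2) and (2.3),
$$h^{-d}\big(\mathcal E_h(V)-\mathcal E_h(\Pi)\big)\ge D(\Pi\cup A^+,A^+)+D(\Pi^c\cup A^-,A^-)-\sum_{A^+\cup A^-}|f_h|. \tag{3.3}$$
Apply (3.2) with $n=m$ to the half-spaces $\Pi$ and $\Pi^c$. The right-hand side is then at least $\big((1-C\ell)\Lambda_h(a)-\|f_h\|_\infty\big)\#(V\triangle\Pi)$, which is nonnegative for small $h$. ∎

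A hyperplane has $H=0$. Constant forcings therefore produce every value of $|H+f|$ below $\Lambda(a(\nu))$.

#### 3.1.2. Convergence analysis

We now show that no sequence of local minimizers does worse. No energy bound and no regularity of the limit are needed. Let $U^*$ be the set of all subsequential limits of points $x_h\in U_h$. Mean curvature means the sum of the principal curvatures, and is positive for balls.

**Theorem 2.** *Suppose Assumption 1 holds and $(\alpha,\beta)\ne(\infty,0)$. Let $f_h$ converge uniformly on $\Omega$ to a continuous $f$, and let $U_h$ be $m$-minimal. Suppose that, near $x_0\in U^*\cap\Omega$, the set $U^*$ is contained in a closed $C^2$ domain whose boundary passes through $x_0$. If this domain has outer normal $\nu$ and mean curvature $H$ at $x_0$, then*
$$H+f(x_0)\le\Lambda(a(\nu)).$$
*The same holds for the complements $U_h^c$, with $-f$ in place of $f$.*

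*Proof.* Fix a primitive $v\in\mathbb Z^d$ with $a:=v\cdot\nu>0$. It suffices to prove $H+f(x_0)\le\Lambda(a)$. Indeed, for rational $\nu$ we can choose $v\cdot q=1$. For irrational $\nu$, the group $\mathbb Z^d\cdot\nu$ is dense in $\mathbb R$, so $a$ can be arbitrarily small.

Use orthogonal coordinates $x=(z,t)$, with $z\in v^\perp$ and $t$ measured along $v$. The lattice $\mathbb L$ projects to a lattice $\Gamma\subset v^\perp$ of covolume $b=h^{d-1}/|v|$. Over each point of $\Gamma$ lies a column of pixels with spacing $\delta=h|v|$. Near $x_0=(z_0,t_0)$ the domain is $\{t\le\varphi_0(z)\}$. With $p=\nabla\varphi_0(z_0)$, we have $a=|v|/\sqrt{1+|p|^2}$.

Fix $\varepsilon\in(0,1)$. Below, $C$ is independent of $\varepsilon$, and $o(1)$ refers to $h\to0$ with $\varepsilon$ fixed.

Add $\varepsilon|z-z_0|^2$ to the second-order Taylor polynomial of $\varphi_0$, and cut off the quadratic part outside a small neighborhood of $z_0$. This gives a smooth function $\varphi$, affine outside a compact set, with $|\nabla\varphi-p|\le\varepsilon/2$ everywhere. The mean curvature of its subgraph is
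$$H_\varphi=-\frac{\operatorname{tr}\big((I+\nabla\varphi\otimes\nabla\varphi)^{-1}\nabla^2\varphi\big)}{\sqrt{1+|\nabla\varphi|^2}}.$$
Choose a closed ball $B=B(x_0,r_0)\subset\Omega$, with $r_0\le1$, such that

- $t<\varphi(z)$ on $(U^*\cap B)\setminus\{x_0\}$;
- $|f-f(x_0)|\le\varepsilon/2$ on $B$;
- $H_\varphi(z)\ge H-2d\varepsilon$ for $|z-z_0|\le r_0$.

Pass to a subsequence along which points of $U_h$ converge to $x_0$.

*Step 1: reduction to a graph.* Put $U'=U_h\cap B$ and
$$\tilde w(z)=\max_{(z',t')\in U'}\big\{t'+p\cdot(z-z')-\varepsilon|z-z'|\big\},\qquad W=\{(z,t)\in\mathbb L:t\le\tilde w(z)\}.$$
The function $\tilde w-p\cdot z$ is $\varepsilon$-Lipschitz. The set $W$ is the union of the translates $U'+y$ over the lattice vectors $y$ in the cone $\{t\le p\cdot z-\varepsilon|z|\}$. For $z\in\Gamma$, let $w(z)$ be the height of the top pixel of $W$ over $z$, so that $0\le\tilde w-w<\delta$.

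For $\kappa>0$, set $\eta=(\tilde w-\varphi+\kappa)_+$ and $Z=\{z\in\Gamma:\eta(z)>0\}$. If $z\in Z$ and $(z',t')$ attains the maximum above, then
$$\varphi(z')-t'+\tfrac\varepsilon2|z-z'|<\kappa.$$
Every cluster point of the sets $U'$ lies in $U^*\cap B$, where $\varphi(z)-t$ is nonnegative and vanishes only at $x_0$. By compactness, we can fix $\kappa$ so that, for small $h$ and all $z\in Z$, both $(z',t')$ and $(z,w(z))$ lie within $r_0/8$ of $x_0$. Moreover, $\eta$ is $2$-Lipschitz and $\liminf\eta(z_0)\ge\kappa$. Hence
$$b\,\#Z\le C,\qquad\liminf\, b\sum_\Gamma\eta>0. \tag{3.4}$$

Put $c_\varepsilon=-f(x_0)+\varepsilon$. If $A\subset U'\cap B(x_0,r_0/2)$ and $\#A\le m$, then (2.2), (2.3) and Gaussian decay give
$$D(U',A)\le-\sum_Af_h+2K(A,\mathbb L\setminus B)\le c_\varepsilon\#A$$
for small $h$.

For $S\subset Z$, let $\hat S=\{(z,w(z)):z\in S\}$. Each pixel of $\hat S$ belongs to a translate $U'+y\subset W$ with $|y|\le r_0/4$, and for such $y$ we have $\hat S-y\subset B(x_0,r_0/2)$. Lemma 1 therefore gives $D(W,\hat S)\le c_\varepsilon\#S$ whenever $\#S\le m$. Summing along columns, we can write this as
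$$\sum_{z\in S}Lw(z)\le c_\varepsilon\#S+\sum_{z\in S,\ z'\in\Gamma\setminus S}J(z,z')\qquad(S\subset Z,\ \#S\le m), \tag{3.5}$$
where
$$Lw(z)=\sqrt{\pi/\tau}\;b\sum_{z'\in\Gamma}G'_\tau(z-z')\,F(w(z)-w(z')),\qquad F(s)=\delta\sum_{n\in\mathbb Z}\operatorname{sign}(n)\,g_\tau(n\delta-s),$$
$$J(z,z')=\sqrt{\pi/\tau}\;h^d\,G'_\tau(z-z')\,g_\tau(w(z)-w(z')).$$

*Step 2: removal of the size restriction.* We claim that, uniformly over all $S\subset Z$,
$$\sum_{z\in S}Lw(z)\le\big(c_\varepsilon+\Lambda(a)+C\varepsilon+o(1)\big)\#S+\sum_{z\in S,\ z'\notin S}J(z,z'). \tag{3.6}$$

The map $T\zeta=(\zeta,p\cdot\zeta)$ sends $\Gamma$ to a lattice in $\nu^\perp$ of covolume $h^{d-1}/a$, with cells of diameter at most $C_0h$.

First suppose $\beta>0$. Then $\rho'=\rho-C_0h$ satisfies $\rho'/\rho\to1$, and every translate of $Q=\{\zeta:|T\zeta|\le\rho'\}$ contains at most $m$ points of $\Gamma$. Apply (3.5) to $S\cap(Q+y)$, integrate over $y\in v^\perp$, and divide by $|Q|$. A pair with $z\in S$ and $z'\notin S$ receives weight $1$. A pair with $z,z'\in S$ receives weight $\chi(|T(z-z')|/\rho')$. Thus (3.5) holds for every $S\subset Z$ once $c_\varepsilon$ is increased by
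$$\Lambda'=\sup_z\sum_{\zeta\in\Gamma}J(z,z+\zeta)\,\chi(|T\zeta|/\rho').$$

We have $|w(z+\zeta)-w(z)-p\cdot\zeta|\le\varepsilon|\zeta|+\delta$, and $g_\tau$ is $C/\tau$-Lipschitz. Hence
$$J(z,z+\zeta)\le\frac h\tau\,h^{d-1}\Big[\tfrac12G'_\tau(T\zeta)+C\Big(\frac{\varepsilon|\zeta|}{\sqrt\tau}+\ell\Big)G'_\tau(\zeta)\Big].$$
In the variable $\zeta/\sqrt\tau$, the resulting bound on $\Lambda'$ consists of Riemann sums of mesh $O(\ell)$. By (2.6) and the stated properties of $\psi_h$, the first sum tends to $\Lambda(a)$ and the second is at most $C\varepsilon+o(1)$. This proves (3.6) for $\beta>0$.

If $\beta=0$, then $\alpha<\infty$, and we sum (3.5) over the singletons of $S$. The same estimate applies with $\chi$ replaced by $1$, and the main term tends to $a\alpha/2=\Lambda(a)$.

Now apply (3.6) to $S=\{z\in\Gamma:\eta(z)>s\}$ and integrate over $s>0$. The last term becomes $\sum_{z,z'}J(z,z')(\eta(z)-\eta(z'))_+$. This is at most $C\ell\,\#Z$, because $\sum_{z'}J(z,z')|z-z'|\le C\ell$. By (3.4),
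$$b\sum_\Gamma\eta\,Lw\le\big(c_\varepsilon+\Lambda(a)+C\varepsilon\big)\,b\sum_\Gamma\eta+o(1). \tag{3.7}$$

*Step 3: comparison with $\varphi$.* Write $[u]=u(z)-u(z')$. Since $F$ is odd,
$$b\sum_\Gamma\eta\,Lw=\tfrac12\sqrt{\pi/\tau}\;b^2\sum_{z,z'}G'_\tau(z-z')\,F([w])\,[\eta].$$
Let $\Psi(s)=2\int_0^sg_\tau$. The value $F(s)$ is a Riemann sum of mesh $\delta$ for a function with integral $\Psi(s)$ and total variation at most $C/\sqrt\tau$. Since $\Psi$ is $C/\sqrt\tau$-Lipschitz, it follows that $|F([w])-\Psi([\tilde w])|\le C\ell$. By (3.4) and the Lipschitz bound on $\eta$,
$$\tau^{-1/2}b^2\sum_{z,z'}G'_\tau(z-z')\,|[\eta]|\le C.$$
We may therefore replace $F([w])$ by $\Psi([\tilde w])$ at a cost of $C\ell$.

The function $\Psi$ is increasing, and $\eta$ is a nondecreasing function of $\tilde w-\varphi$. Hence $\Psi([\tilde w])[\eta]\ge\Psi([\varphi])[\eta]$, and so
$$b\sum_\Gamma\eta\,Lw\ge b\sum_\Gamma\eta\,L_0\varphi-C\ell,\qquad L_0\varphi(z)=\sqrt{\pi/\tau}\;b\sum_{\zeta\in\Gamma}G'_\tau(\zeta)\,\Psi\big(\varphi(z)-\varphi(z+\zeta)\big).$$
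With $\xi=\zeta/\sqrt\tau$, Taylor's formula gives
$$\Psi\big(\varphi(z)-\varphi(z+\zeta)\big)=-\Psi(\nabla\varphi\cdot\zeta)-\sqrt\tau\,g_1(\nabla\varphi\cdot\xi)\;\xi\cdot\nabla^2\varphi\,\xi+O\big(\tau(1+|\xi|^4)\big).$$
The first term is odd in $\zeta$ and sums to zero. Thus, uniformly in $z$,
$$L_0\varphi=-\sqrt\pi\int G'_1(\xi)\,g_1(\nabla\varphi\cdot\xi)\;\xi\cdot\nabla^2\varphi\,\xi\,d\xi+o(1)=H_\varphi+o(1).$$
The last equality holds because the Gaussian weight has mass $(4\pi(1+|\nabla\varphi|^2))^{-1/2}$ and covariance $2(I+\nabla\varphi\otimes\nabla\varphi)^{-1}$.

Combining this with (3.4) and (3.7), we get $H-2d\varepsilon\le-f(x_0)+\Lambda(a)+C\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎

**Corollary 1.** *Let $U_h$, $f_h$ and the parameters be as in Theorem 2. Suppose that, in $\Omega$, the upper limits of $U_h$ and $U_h^c$ are the two closed sides of a $C^2$ hypersurface. Then $|H+f|\le\Lambda(a(\nu))$ on this hypersurface. Every component of the set $\{H+f\ne0\}$ is flat and has a rational normal.*

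*Proof.* Apply Theorem 2 to both phases. On the relatively open set $\{H+f\ne0\}$, the normal is continuous and takes only rational values, so it is locally constant. ∎

### 3.2. Analysis for the stability threshold

For $X\in C_c^\infty(\Omega;\mathbb R^d)$, put $X_t=\mathrm{id}+tX$ and $e(t)=\mathcal E(X_t(E))$. We call $E$ *stable* if $e'(0)=0$ and $e''(0)\ge0$ for every $X$. Write $\tilde U=U+[-h/2,h/2)^d$. The following assumption excludes a loss of perimeter in the limit, as in [9].

**Assumption 2.** We have $f_h\to f$ in $C^2(\overline\Omega)$ and $\tilde U_h\to E$ in $L^1(\Omega)$. Moreover,
$$\limsup h^dK(U_h\cap\Omega,\Omega\setminus U_h)\le\operatorname{Per}(E;\Omega)<\infty.$$

#### 3.2.1. An unstable limit

**Lemma 3.** *Let $\Pi=\{x\in\mathbb L:x_d\le0\}$ and fix $R_0>0$. There is $c_1=c_1(d)>0$ such that, for small $h$ and every finite $A\subset\Pi^c$,*
$$D(\Pi\cup A,A)\ge\frac{c_1}{R_0}\sum_{x\in A}\Big[\min\Big(1,\frac{x_d}{R_0}\Big)-\Big(\frac{2h}{R_0}\Big)^d\#A\Big].$$

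*Proof.* Use the notation of Lemma 2. For $y_d\ge0$ we have $N(y)=\#\{x\in V:x-y\notin V\}$. Hence $N(y+y')\le N(y)+N(y')$ whenever $y_d,y_d'\ge0$.

Let $s=\lfloor1/\ell\rfloor$, $n=\lfloor R_0/(sh)\rfloor$ and $\mathbb B_j=h\{0,\dots,j\}^d$. On $\mathbb B_s$ we have $k\ge c\tau^{-1/2}s^{-d}$, so (3.1) gives
$$D(V,A)\ge c\,\tau^{-1/2}s^{-d}\sum_{\mathbb B_s}N.$$
Apply the identity $j=\sum_{i=0}^{n-1}\lfloor(j+i)/n\rfloor$ in each coordinate. It writes every $y\in\mathbb B_{ns-1}$ as a sum of $n$ vectors $y^{(i)}\in\mathbb B_s$, and each map $y\mapsto y^{(i)}$ is at most $n^d$-to-one. The mean $\bar N$ of $N$ over $\mathbb B_{ns-1}$ is therefore at most $ns^{-d}\sum_{\mathbb B_s}N$. Since $n\sqrt\tau\le2R_0$, we get $D(V,A)\ge c_1\bar N/R_0$.

Fix $x\in A$. The fraction of $y\in\mathbb B_{ns-1}$ with $x-y\notin\Pi$ is $\min(1,x_d/(nsh))$. The fraction with $x-y\in A$ is at most $\#A/(ns)^d$. Since $R_0/2\le nsh\le R_0$, the lemma follows. ∎

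**Theorem 3.** *There is $c_*=c_*(d)>0$ with the following property. Suppose Assumption 1 holds and $\gamma<c_*R^d$. Let $\Omega=(-R,R)^d$ and $f_h=f=-3d\,x_d/R^2$. Then $\Pi=\{x\in\mathbb L:x_d\le0\}$ is $m$-minimal for all small $h$. These sets satisfy Assumption 2 with $E=\{x_d<0\}$, which is stationary and not stable.*

*Proof.* Let $A\subset\Pi^c\cap\Omega$ with $\#A\le m$. Each layer contains at most $(3R/h)^{d-1}$ pixels of $A$. By (3.2) and the asymptotics of $\Theta$, there is $c_2=c_2(d)>0$ such that
$$D(\Pi\cup A,A)\ge c_2\,\ell\,\#A/R.$$
Average this with Lemma 3, taking $R_0=c_0R$ and $c_0=\min(1,c_1/(6d))$. Since $\min(1,x_d/R_0)\ge x_d/R$ on $A$, we obtain
$$D(\Pi\cup A,A)\ge\sum_A|f|+\frac12\Big(\frac{c_2\ell}R-\frac{2^dc_1\,mh^d}{(c_0R)^{d+1}}\Big)\#A.$$
With $c_*=c_2c_0^{d+1}/(2^dc_1)$, the last term is nonnegative for small $h$. The reflection $x_d\mapsto h-x_d$ gives the same bound for $D(\Pi^c\cup A,A)$ when $A\subset\Pi\cap\Omega$. Now (3.3) proves $m$-minimality.

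Assumption 2 follows from
$$h^dK(\Pi\cap\Omega,\Omega\setminus\Pi)\le(2R+h)^{d-1}\sum_{y\in\mathbb L}k(y)(y_d)_+\to(2R)^{d-1}.$$
On $\partial E$ we have $H=f=0$. Moving $\partial E$ to the graph of $t\zeta$, with $\zeta\in C_c^\infty((-R,R)^{d-1})$, gives
$$e''(0)=\int|\nabla\zeta|^2-\frac{3d}{R^2}\int\zeta^2.$$
This is negative for some $\zeta$, because the first Dirichlet eigenvalue of $(-R,R)^{d-1}$ is $(d-1)\pi^2/(4R^2)<3d/R^2$. ∎

#### 3.2.2. Convergence analysis

For the converse we deform $\tilde U_h$ and sample the result on the grid. Three lemmas control the number of flips, the sampling error and the passage to the limit. A *boundary pixel* is a point of $U_h$ that has one of its $3^d-1$ neighbors outside $U_h$.

**Lemma 4.** *Suppose Assumptions 1 and 2 hold, $\gamma=\infty$, and $U_h$ is $m$-minimal. Then each compact subset of $\Omega$ contains $O(h^{1-d})$ boundary pixels.*

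*Proof.* The field $Y$ in (2.5) is $C/\tau$-Lipschitz and has opposite signs on the two phases. Thus $|Y|\le Ch/\tau$ at the boundary pixels in question.

Let $A$ consist of $n\le m$ such pixels in a cube of side $\sqrt\tau$. By minimality,
$$0\ge D(U_h,A)+\sum_Af_h=\sum_AY+K(A,A)\ge-Cn\,h/\tau+c\,n^2\ell^d/\sqrt\tau.$$
Hence $n\le C\ell^{1-d}$. Since $m\ell^{d-1}\to\infty$, the cube contains at most $C\ell^{1-d}$ such pixels in total.

At each of these pixels $x$ we have $|Y(x)|=o(\tau^{-1/2})$, so $K(x,U_h)$ and $K(x,U_h^c)$ are both at least $c\tau^{-1/2}$. Each phase therefore has at least $c\ell^{-d}$ pixels within distance $C\sqrt\tau$ of x. Pairs of these pixels contribute at least $c\tau^{(d-1)/2}$ to $h^dK(U_h\cap\Omega,\Omega\setminus U_h)$. By bounded overlap, at most $C\tau^{-(d-1)/2}$ cubes of a tiling of side $\sqrt\tau$ contain such a pixel $x$. Multiplying the two bounds proves the lemma. ∎

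For finite $U\subset\mathbb L$, put $P(U)=h^dK(U,U^c)$. For bounded measurable $M\subset\mathbb R^d$, put
$$P^\tau(M)=\sqrt{\pi/\tau}\int_M\int_{M^c}G_\tau(x-y)\,dy\,dx,\qquad M[y]=\{x\in\mathbb L:x+y\in M\}.$$
Let $\bar P(M)$ be the mean of $P(M[y])$ over $y\in[-h/2,h/2)^d$.

**Lemma 5.** *For small $\ell$, we have $\bar P(M)\le(1+C\ell^2)P^\tau(M)$ and $P^\tau(\tilde U)\le(1+C\ell^2)P(U)$, with $C=C(d)$.*

*Proof.* We have $\bar P(M)=\sum_{x\in\mathbb L}k(x)|M\setminus(M-x)|$. By Plancherel's theorem and Poisson summation, $P^\tau(M)$ and $\bar P(M)$ are the same multiple of $\int|\widehat{1_M}|^2\sigma$ and $\int|\widehat{1_M}|^2\sigma_h$ respectively, where
$$\sigma(\zeta)=1-e^{-\tau|\zeta|^2},\qquad\sigma_h(\zeta)=\sigma(\zeta)+\varrho(0)-\varrho(\zeta),\qquad\varrho(\zeta)=\sum_{n\in\frac{2\pi}h\mathbb Z^d\setminus\{0\}}e^{-\tau|\zeta+n|^2}.$$
On $\mathcal Z=[-\pi/h,\pi/h]^d$, both $\varrho$ and $\tau^{-1}|\nabla^2\varrho|$ are at most $Ce^{-c/\ell^2}$. Since $\varrho$ is even, $|\sigma_h-\sigma|\le C\ell^2\sigma$ on $\mathcal Z$. Outside $\mathcal Z$ we have $\sigma\ge1/2$ and $\sigma_h\le\sigma+\varrho(0)$. This proves the first inequality.

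For $M=\tilde U$ we have $\bar P(M)=P(U)$, and $|\widehat{1_M}|^2$ is a $\frac{2\pi}h\mathbb Z^d$-periodic function times
$$S(\zeta)=\prod_i\Big(\frac{\sin(h\zeta_i/2)}{h\zeta_i/2}\Big)^2.$$
The symbol $\sigma_h$ is periodic, $\sum_nS(\zeta+n)=1$, and $S(\zeta)\ge1-Ch^2|\zeta|^2$. Fold both integrals onto $\mathcal Z$. The second inequality then follows from
$$\sum_nS(\zeta+n)\sigma(\zeta+n)\le1-S(\zeta)e^{-\tau|\zeta|^2}\le(1+C\ell^2)\sigma(\zeta)\le(1+C'\ell^2)\sigma_h(\zeta).\qquad∎$$

The next lemma adapts an argument of [9].

**Lemma 6.** *Under Assumptions 1 and 2, the measures*
$$\mu_h=\tau^{-1/2}\,1_{\tilde U_h}(x)\big(1-1_{\tilde U_h}(x+\sqrt\tau\xi)\big)\,dx\,d\xi$$
*converge vaguely on $\Omega\times\mathbb R^d$ to $\mu=(\xi\cdot\nu_E)_+\,d\mathcal H^{d-1}|_{\partial^*E}\,d\xi$.*

*Proof.* For bounded $\xi$, moving both points to their pixel centers changes the Gaussian by a factor $1+O(\ell)$. By Assumption 2, the measures are therefore locally bounded, and every subsequential limit $\mu'$ satisfies $\sqrt\pi\int G_1(\xi)\,d\mu'\le\operatorname{Per}(E;\Omega)$.

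The density of $\mu_h$ is nonnegative and is at least $\tau^{-1/2}\big(1_{\tilde U_h}(x)-1_{\tilde U_h}(x+\sqrt\tau\xi)\big)$. This difference quotient converges in distributions to $(\xi\cdot\nu_E)\,d\mathcal H^{d-1}|_{\partial^*E}\,d\xi$. Hence $\mu'\ge\mu$. Since $\sqrt\pi\int G_1\,d\mu=\operatorname{Per}(E;\Omega)$, we conclude that $\mu'=\mu$. ∎

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $\gamma=\infty$, and $U_h$ is $m$-minimal. Then $E$ is stable.*

*Proof.* Fix $X$ and smooth open sets with $\operatorname{supp}X\subset\Omega_1\Subset\Omega_2\Subset\Omega$. By (2.3), $U=U_h\cap\Omega_2$ is $m$-minimal in $\Omega_2$ for the forcing $f_h-2K(\cdot,U_h\setminus\Omega_2)$. This forcing still converges to $f$ in $C^2(\overline\Omega_1)$, and we denote it by $f_h$ again. The energies $P(U)$ are bounded, and by Lemma 5 so are the energies $P^\tau(\tilde U)$. Put
$$M_t=X_t(\tilde U),\qquad e_h(t)=P^\tau(M_t)-P^\tau(\tilde U)+\int(1_{M_t}-1_{\tilde U})f_h.$$

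*Step 1: $e_h\to e-e(0)$ in $C^2$ near $t=0$.* For the fidelity term this follows from a change of variables. For the other term, let $\mu_h$ now be formed from $\tilde U$, and let $j_t=\det\nabla X_t$. Then
$$P^\tau(M_t)=\sqrt\pi\int G_1\Big(\frac{X_t(x+\sqrt\tau\xi)-X_t(x)}{\sqrt\tau}\Big)\,j_t(x)\,j_t(x+\sqrt\tau\xi)\,d\mu_h.$$
The $\xi$-marginal of $\mu_h$ has density $\tau^{-1/2}|\tilde U\setminus(\tilde U-\sqrt\tau\xi)|$. This density is subadditive and has bounded integral against $G_1$, so it is at most $C(1+|\xi|)$. For small $t$, the integrand and its first three $t$-derivatives are bounded by $Ce^{-c|\xi|^2}$. Thus $t\mapsto P^\tau(M_t)$ is bounded in $C^3$, and it suffices to identify the pointwise limit.

For bounded $\xi$ and small $h$, the integrand depends on $t$ only where $x\in\Omega_1$, and there the truncation does not affect $\mu_h$. Lemma 6 gives
$$\begin{aligned}P^\tau(M_t)-P^\tau(\tilde U)&\to\sqrt\pi\int\big(G_1(\nabla X_t\,\xi)\,j_t^2-G_1(\xi)\big)\,d\mu\\&=\int_{\Omega\cap\partial^*E}\big(j_t\,|(\nabla X_t)^{-T}\nu_E|-1\big)\,d\mathcal H^{d-1}.\end{aligned}$$
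The last integral equals $\operatorname{Per}(X_t(E);\Omega)-\operatorname{Per}(E;\Omega)$ by [13, Proposition 17.1].

*Step 2: counting flips.* Lemma 4 gives $\operatorname{Per}(\tilde U;\Omega_1)\le C$. The standard estimate $|X_t(M)\triangle M|\le C(X)|t|\operatorname{Per}(M;\Omega_1)$ [13, Lemma 17.9] then gives $|M_t\triangle\tilde U|\le C|t|$.

Let $x\in M_t[y]\triangle U$. The cell of $x$ meets $\operatorname{supp}X$. Either this whole cell lies in $M_t\triangle\tilde U$, or its preimage under $X_t$ meets $\partial\tilde U$. In the second case $X_t^{-1}(x)$ lies within $Ch$ of a boundary pixel. Hence, for every $y$,
$$\#(M_t[y]\triangle U)\le C|t|h^{-d}+Ch^{1-d}.$$

*Step 3: conclusion.* Since $\gamma=\infty$, we can choose $t_h\to0$ with $\ell\ll t_h\ll mh^d$. Then $h\ll t_h$, and by Step 2 every set $M_{\pm t_h}[y]$ is an admissible competitor for small $h$.

Average the minimality inequality over $y$. The averaged fidelity term evaluates $f_h$ at pixel centers, so it differs from the integral by $O(h\,|M_{\pm t_h}\triangle\tilde U|)$. Therefore
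$$P(U)\le\bar P(M_{\pm t_h})+\int(1_{M_{\pm t_h}}-1_{\tilde U})f_h+Cht_h.$$
By Lemma 5, $e_h(\pm t_h)\ge-C\ell^2-Cht_h=-o(t_h^2)$. On the other hand, Step 1 gives
$$e_h(\pm t_h)=\pm e_h'(0)\,t_h+\tfrac12\big(e''(0)+o(1)\big)t_h^2.$$
Adding the two inequalities gives $e''(0)\ge0$. Together they also give $e_h'(0)=O(t_h)$, so $e'(0)=0$. ∎

### 3.3. Summary of the convergence results

Under Assumption 1, the results for a ball of radius $r$ are as follows.

1. Limits are stationary in the viscosity sense, for all data, if and only if $h\ll\tau$ or $r\gg\tau^{-(d-1)/4}$ (Theorems 1 and 2).
2. If $(\alpha,\beta)\ne(\infty,0)$, the optimal bound on $|H+f|$ in direction $\nu$ is $\Lambda(a(\nu))$. If $(\alpha,\beta)=(\infty,0)$, there is no finite bound in any rational direction.
3. Limits satisfying Assumption 2 are stable, for all domains and data, if and only if $r\gg h^{-(d-1)/2}\tau^{-1/4}$ (Theorems 3 and 4).

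For example, let $d=2$ and $\tau=h^{3/2}$. Stationarity requires $m\gg h^{-3/4}$, which can be much less than one row of pixels. Stability requires $m\gg h^{-7/4}$. At $m\sim\beta h^{-3/4}$, the optimal bound in the primitive direction $q$ is $1/(\sqrt\pi\,\beta|q|^2)$.

## 4. Application to the Chan–Vese model for image segmentation

The pinning persists when the state variables are optimized as well. Let all pixels outside $\Omega$ be background, and let $I:\Omega\cap\mathbb L\to[0,1]$ be an image. For fixed $\lambda>0$, the discrete Chan–Vese objective [5, 17] is
$$\Phi(U,\theta)=2\lambda P(U)+h^d\sum_U(\theta_1-I)^2+h^d\sum_{\Omega\cap U^c}(\theta_2-I)^2,\qquad U\subset\Omega\cap\mathbb L,\quad\theta\in[0,1]^2.$$

**Corollary 2.** *Suppose Assumption 1 holds. Let $\mathcal P$ be a convex polytope whose facet normals $\nu_i$ are rational and satisfy $\Lambda(a(\nu_i))>1/(2\lambda)$. For small $h$ and every image $I$, any minimizer $(U,\theta)$ of $\Phi$ under the constraint $U\subset\mathcal P$ satisfies*
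$$\Phi(U,\theta)\le\Phi(V,\theta')$$
*for all $\theta'\in[0,1]^2$ and all $V\subset\Omega\cap\mathbb L$ with $\#(U\triangle V)\le m$.*

*Proof.* Up to an additive constant, $\Phi(\cdot,\theta')=2\lambda\mathcal E_h$ with $|f_h|\le1/(2\lambda)$. Let $\Pi_i$ be the lattice half-spaces that define $\mathcal P$. The set $A=V\setminus\Pi_1$ has at most $m$ pixels. By (2.3) and (3.2),
$$D(V,A)\ge D(\Pi_1\cup A,A)\ge\#A/(2\lambda).$$
Replacing $V$ by $V\cap\Pi_1$ therefore does not increase $\Phi(\cdot,\theta')$. Repeating this for each facet gives $\Phi(V,\theta')\ge\Phi(V\cap\mathcal P,\theta')\ge\Phi(U,\theta)$. ∎

When $\tau\ll h$ and $r\ll\tau^{-(d-1)/4}$, the hypothesis holds for every $\lambda$ and every convex polytope with rational normals. The best segmentation inside an arbitrary axis-parallel box then passes the stopping test of [19, Algorithm 2] and is a strict fixed point of thresholding. This is so even if the box cuts through an object of maximal contrast.

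## 5. Conclusion and discussions

We have determined how large the neighborhood in the local module of [19] must be for its two-phase minimizers to inherit the first- and second-order optimality conditions of the continuum problem. Both thresholds come from the length $\ell=h/\sqrt\tau$. When $h\gtrsim\tau$, stationarity requires enough flips to fill a disc one pixel thick and much wider than $\ell$. Stability requires enough flips to move the whole interface by much more than $\ell$.

Several questions remain. We do not know whether the convergence of perimeters can be dropped from Theorem 4. The proof of Theorem 2 uses the monotonicity (2.3), so three or more phases need a different argument. That proof also relabels only sets of diameter $O(hm^{1/(d-1)})$. This suggests combining the ICTM with minimum cuts on windows somewhat wider than $\tau^{-1/2}$ pixels, but we have not analyzed the cost of such a method.
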